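\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\claim}[1]{\medskip\noindent\textbf{#1}}

\title{An approximation scheme for scheduling two reclaimers\\ in a coal stockyard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two reclaimers on a common rail have to reclaim stockpiles at given positions on two pads, in any order, without preemption and without passing each other. Angelelli, Kalinowski, Kapoor and Savelsbergh gave a 2-approximation algorithm for minimizing the makespan. We achieve the ratio $1+\eps$ for every $\eps>0$. The number of arithmetic operations is linear in the number of stockpiles and doubly exponential in $1/\eps^2$. We also prove that, when the travel speed is part of the input, the problem has neither a fully polynomial approximation scheme nor a pseudo-polynomial algorithm, unless $\mathrm{FPT}=\mathrm{W}[1]$.

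\medskip
\noindent\textbf{Keywords:} reclaimer scheduling, no-passing constraint, approximation scheme, parameterized complexity
\end{abstract}

\section{Introduction}

We consider a scheduling problem that Angelelli, Kalinowski, Kapoor and Savelsbergh~\cite{AKKS} abstracted from the operation of a coal export terminal. Stockpiles lie at known positions on two parallel pads. Two reclaimers start at opposite ends of a rail between the pads. They must reclaim all stockpiles, in any order, and return as early as possible. Travel takes time, and neither machine can overtake the other. Angelelli et al.\ showed that the problem is NP-hard and gave a linear-time 2-approximation algorithm.

We replace the factor 2 by $1+\eps$ and keep the running time linear for each fixed $\eps>0$ (Theorem~\ref{thm:scheme}). The main step is to show that some near-optimal schedule crosses each part of the rail a number of times that depends only on $\eps$. The dependence of the running time on $\eps$ is doubly exponential, so the result is of theoretical interest. This dependence cannot be made polynomial for arbitrary travel speeds unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:hard}). Under that assumption the problem is therefore harder than makespan minimization on two identical parallel machines.

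Section~\ref{sec:back} recalls the setting and some terminology, and Section~\ref{sec:lit} discusses earlier work. The model is defined in Section~\ref{sec:prob}. Section~\ref{sec:scheme} develops the approximation scheme, and Section~\ref{sec:hard} proves the lower bound. Open questions are collected in Section~\ref{sec:final}.

\section{Background}\label{sec:back}

At a cargo assembly terminal, the coal for a vessel is collected in stockpiles and later picked up by rail-mounted reclaimers, which are usually the bottleneck of the terminal~\cite{AKKS}. Two features of this process matter here. A reclaimer moves while it works, so a job is an interval of the rail. Also, the rail serves two pads, so these intervals may overlap, although no point is interior to more than two of them.

An algorithm with ratio $1+\eps$ is an \emph{efficient} polynomial-time approximation scheme if its running time is a function of $\eps$ times a fixed polynomial in the input size. It is \emph{fully polynomial} (an FPTAS) if this function is a polynomial in $1/\eps$. The standard assumption $\mathrm{FPT}\neq\mathrm{W}[1]$ implies that a W[1]-hard problem with parameter $q$ cannot be solved in time $f(q)$ times a fixed polynomial in the input size, for any computable $f$.

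\section{Literature Review}\label{sec:lit}

The closest work is that of Angelelli et al.~\cite{AKKS}. They solve the preemptive relaxation of our problem and round its solution to obtain the factor 2 (their Theorem~5). They conjecture that the best \emph{contiguous} schedule, in which the left reclaimer takes an initial part of each pad, is within $4/3$ of the optimum. They also show that contiguous schedules cannot guarantee a smaller ratio, and that optimal routing for a given contiguous assignment is NP-hard. Their hardness proofs use \textsc{Partition}, and they conjecture that the problem is not strongly NP-hard.

Kalinowski, Kapoor and Savelsbergh~\cite{KKS} give constant-factor approximations and exact algorithms for a related variant. For their stockyard model, Wang, Lu and Sitters~\cite{WLS} report a 2-approximation, a $3/2$-approximation for two reclaimers, and an FPTAS when several reclaimers may work on one stockpile simultaneously. (We rely on the abstract of that paper.) Such sharing is not allowed here. \"Unsal~\cite{U} develops integer and constraint programming methods for a richer model. We know of no earlier approximation scheme for the non-preemptive problem of~\cite{AKKS}.

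Several ideas below come from elsewhere. Lim, Rodrigues and Xu~\cite{LRX} showed that unidirectional schedules are optimal for quay cranes whose jobs are located at points. Lemma~\ref{lem:sweep} is a counterpart for overlapping intervals. Reducing the number of crossings before applying dynamic programming is the strategy of Arora~\cite{A} for Euclidean routing. Expressing a makespan as a longest path, and merging rounded tables along a balanced tree, are standard techniques. Our lower bound starts from a theorem of Jansen, Kratsch, Marx and Schlotter~\cite{JKMS} on bin packing.

\section{Problem Description}\label{sec:prob}

The model is that of~\cite{AKKS}, with given positions and no precedence constraints.
\begin{itemize}
\item The rail is $[0,L]$. Each of $n$ stockpiles occupies an interval $[l_j,r_j]$ on pad $P_1$ or $P_2$. The endpoints and $L$ are integers. Stockpiles on the same pad have disjoint interiors and are listed from left to right.
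\item Reclaimers $R_0$ and $R_1$ start and finish at their \emph{homes} $0$ and $L$. Their positions at time $t$ satisfy $H_0(t)\le H_1(t)$.
\item At any time a reclaimer waits, travels at the rational speed $s\ge1$, or reclaims one stockpile. Each stockpile is reclaimed by one reclaimer in one uninterrupted pass at speed 1, in either direction.
\end{itemize}
The makespan is the time by which both reclaimers have finished and returned home. Its minimum is denoted by $C^*$. The total length $W$ of the stockpiles satisfies $W\le 2C^*$. The model is invariant under time reversal, and under reflecting the rail while exchanging the reclaimers.

\subsection{Relaxed schedules}

It is convenient to allow pauses inside stockpiles. A \emph{relaxed schedule} consists of continuous piecewise linear functions $H_0\le H_1$ from $[0,C]$ to $[0,L]$ that start and end at the homes and have speed at most $s$. In addition, each stockpile has an \emph{execution}: a time interval in which one reclaimer moves monotonically from one of its ends to the other, at speed \emph{at most} 1. The executions of a reclaimer have disjoint interiors. An execution is \emph{in progress} at the interior points of its time interval.

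Let $0=x_0<\dots<x_m=L$ be the homes and the stockpile endpoints, so that $m\le2n+1$. We call these points \emph{grid points}, and the intervals $[x_{i-1},x_i]$ \emph{segments}. A relaxed schedule is \emph{regular} if each reclaimer moves linearly between successive visits to grid points. Its motion then consists of waiting at grid points and of \emph{traversals} of segments.

A motion has \emph{multiplicity} at most $c$ on an interval if, for all but finitely many points $y$ of that interval, at most $c$ pairs $(k,t)$ satisfy $H_k(t)=y$. Such bounds add when motions are concatenated. In a regular schedule, the multiplicity on a segment is its number of traversals.

\begin{lem}\label{lem:relax}
Without increasing its makespan, a relaxed schedule can be converted into
\begin{enumerate}
\item[(a)] a feasible schedule, in time linear in the size of its description, and
\item[(b)] a regular relaxed schedule whose multiplicity on each segment is no larger.
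\end{enumerate}
\end{lem}
\begin{proof}
(a) Divide $H_0$ into its executions and the linear pieces between them. Each part is monotone. Perform it at the full permitted speed, 1 or $s$, and spend the spare time waiting at its left end. This can only decrease $H_0$. Treat $H_1$ likewise, waiting at right ends.

(b) Let $H'_k$ agree with $H_k$ whenever $H_k$ is at a grid point, and interpolate linearly in between. Speed limits and executions are preserved, and every traversal comes from a passage across the same segment. Since $H_k(t)$ and $H'_k(t)$ lie in a common segment, $H'_0\le H'_1$ holds whenever $H_0$ or $H_1$ is at a grid point. On each remaining time interval both new functions are linear, so the inequality holds there too.
\end{proof}

\section{Reclaimer Scheduling With Fixed Accuracy}\label{sec:scheme}

Throughout this section $h$ is a positive integer, later chosen of order $1/\eps$. All constants hidden by $O(\cdot)$ are absolute.

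\subsection{Rearranging part of a schedule}

A \emph{fragment} is the restriction of a relaxed schedule to a time interval. Its \emph{tasks} are the stockpiles, or parts of stockpiles, reclaimed in that interval.

A \emph{replacement} for a fragment is a motion with the same initial and final positions that respects the speed limits and the no-passing constraint. Each reclaimer performs the same tasks as before, one after another and each monotonically. An execution in progress at the start must be continued before its reclaimer does anything other than pause, and symmetrically at the end. Substituting a replacement and shifting the rest of the schedule in time gives another relaxed schedule.

We first show that, apart from travel time, nothing is lost when both reclaimers work from right to left.

\begin{lem}\label{lem:sweep}
Suppose a fragment of duration $T$ lies in an interval $Z$ of length $z$. Choose any subset of its tasks, and any initial and final positions in $Z$ that satisfy the no-passing constraint. Then there is a motion in $Z$ between these positions, without passing and within the speed limits, in which each chosen task is performed from right to left by its original reclaimer. Its duration is at most $T+18z/s$ and its multiplicity is at most $18$.
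\end{lem}
\begin{proof}
Consider only the chosen tasks. Let $a(x)$ be the length that $R_0$ reclaims to the right of $x$, and $b(x)$ the length that $R_1$ reclaims to the left of $x$. These two kinds of work cannot be simultaneous, so
\begin{equation}\label{eq:cut}
a(x)+b(x)\le T\qquad\text{for all }x.
\end{equation}
In particular, each reclaimer has at most $T$ units of work.

For the moment, allow instantaneous jumps. Starting at time 0, let $R_0$ perform its tasks back to back, leftwards at speed 1, in order of non-increasing \emph{left} endpoint. Afterwards it rests at the left end of $Z$. Let $R_1$ first rest at the rightmost point that it visits in the fragment. It then performs its tasks back to back, leftwards at speed 1, in order of non-increasing \emph{right} endpoint, finishing at time $T$.

There is no passing while a reclaimer rests. Suppose that at time $t$ reclaimer $R_0$ is at an interior point $x$ of a task with left endpoint $l$, and $R_1$ is at an interior point $y$ of a task with right endpoint $r$. The two orders give $t\le a(l)-(x-l)$ and $T-t\le b(r)-(r-y)$. Hence
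\begin{equation}\label{eq:two}
T+(x-l)+(r-y)\le a(l)+b(r).
\end{equation}
If $r\le l$, the right-hand side is at most $T$ by~\eqref{eq:cut}, which is impossible. Thus $l<r$. As there are only two pads, the work in $[l,r]$ satisfies
\[
a(l)-a(r)+b(r)-b(l)\le2(r-l).
\]
Adding~\eqref{eq:cut} at $l$ and at $r$ yields $a(l)+b(r)\le T+r-l$. Now~\eqref{eq:two} gives $x\le y$.

Add jumps at times $0$ and $T$ to match the prescribed positions. The reclaimers are correctly ordered just before and just after every jump. We can therefore realize the jump by inserting a period in which both move linearly from their old to their new positions, the faster one at speed $s$. A reclaimer that does not jump simply pauses.

A rightward jump of $R_0$ between tasks is contained in the task that follows it. A rightward jump of $R_1$ between tasks is contained in the task that precedes it. Including the first and last jump, each reclaimer thus passes almost every point at most four times rightwards, and hence at most five times leftwards. So the multiplicity is at most 18, and the inserted periods last at most $18z/s$ in total.
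\end{proof}

Lemma~\ref{lem:sweep} need not give a replacement, because it may interrupt executions that are in progress at the ends of the fragment. The next lemma deals with these.

\begin{lem}\label{lem:frag}
Suppose a fragment of duration $T$ lies in an interval $Z$ of length $z$, and its tasks have total length $w$. It has a replacement in $Z$ with multiplicity $O(h)$ and duration at most $T+O(w/h+hz/s)$. If one reclaimer stands still in the fragment, it can be kept still in the replacement.
\end{lem}
\begin{proof}
Call a reclaimer \emph{tied} on a time interval if it stands still throughout, or stays within a single execution throughout.

\claim{Case 1. One reclaimer is tied.}
By symmetry, assume that it is $R_1$ and that $H_1$ is non-increasing. Keep the initial period in which $R_0$ continues an execution in progress at the start, and the corresponding final period. Both reclaimers are monotone in each of these periods. In the remaining period, if any, $R_0$ performs only complete executions. Apply Lemma~\ref{lem:sweep} to this period, with all tasks and the original end positions. In that construction $R_1$ rests at its initial position and then performs its only task, if it has one. It makes no jump, so we obtain a replacement. The multiplicity is $O(1)$ and the extra time is $O(z/s)$. This also proves the last assertion.

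\claim{Case 2. Neither reclaimer is tied.}
Let $[t_0,t_1]$ be the time interval of the fragment. Call a task \emph{long} if its length exceeds $w/h$. There are fewer than $h$ long tasks. Let $[t_0,t']$ be the longest initial interval covered by the time intervals of long tasks, with $t'=t_0$ if there is none. Define the final interval $[t'',t_1]$ in the same way. Cut the union of these two intervals wherever a long task starts or ends. This gives $O(h)$ pieces, and Case~1 applies to each.

It remains to treat $[t',t'']$ when $t'<t''$. By Case~1 we may assume that neither reclaimer is tied on it. Then the executions in progress at $t'$ are different from those in progress at $t''$. By the choice of $t'$ and $t''$, none of the corresponding tasks is long.

First complete the executions in progress at $t'$. If there are two, follow the original joint motion until one is complete, rescaling time so that the faster reclaimer has speed 1. Once only one remains, the free reclaimer withdraws to its own end of $Z$ while the other pauses, and then the other finishes. This takes time at most $2w/h+z/s$ and has multiplicity $O(1)$. The time-reversed procedure handles the executions in progress at $t''$. All other tasks in $[t',t'']$ are complete stockpiles. We perform them between these two stages, using Lemma~\ref{lem:sweep}. Adding up over all pieces gives the stated bounds.
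\end{proof}

\subsection{Bounding the number of traversals}

The extra travel in Lemma~\ref{lem:frag} is too expensive to incur on the whole rail. We only need it on frequently traversed segments, and these have small total length.

\begin{lem}\label{lem:few}
There is an integer $K=2^{O(h^2)}$, depending only on $h$, such that some regular relaxed schedule has makespan at most $(1+O(1/h))C^*$ and traverses each segment at most $K$ times.
\end{lem}
\begin{proof}
Start with a regular relaxed schedule of makespan $C^*$. Let $z(\kappa)$ be the total length of the segments traversed more than $\kappa$ times. The reclaimers cover a distance of at most $2sC^*$, so $\sum_{\kappa\ge1}z(\kappa)\le2sC^*$. The sum of $1/\kappa$ over $1\le\kappa\le\lceil\exp(h^2)\rceil$ is at least $h^2$. Hence some $\kappa$ in this range satisfies
\begin{equation}\label{eq:kappa}
\kappa\,z(\kappa)/s\le2C^*/h^2.
\end{equation}

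Let $Z$ be a maximal interval made up of segments with more than $\kappa$ traversals. The segments adjacent to $Z$ have at most $2\kappa$ traversals in total. Cut the schedule whenever one of these starts or ends. In each of the at most $4\kappa+1$ fragments, each reclaimer either stays in $Z$ or stays on one side of its interior. We treat the fragments as follows.
\begin{itemize}
\item If both reclaimers stay in $Z$, apply Lemma~\ref{lem:frag}.
\item If only $R_0$ stays in $Z$, then $R_1$ is on the right. Apply Lemma~\ref{lem:frag} as if $R_1$ stood still at the right end of $Z$. Let $R_1$ keep its true motion, and let whichever reclaimer finishes first pause. The case of $R_1$ is symmetric.
\item If neither stays in $Z$, change nothing.
\end{itemize}
The multiplicity on $Z$ is now $O(\kappa h)$, and elsewhere it is unchanged. Make the schedule regular again by Lemma~\ref{lem:relax}(b), and continue with the next such interval.

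The intervals $Z$ are disjoint, so the work in the replaced fragments adds up to at most $W$. By~\eqref{eq:kappa}, the makespan grows by
\[
O\bigl(W/h+\kappa h\,z(\kappa)/s\bigr)=O(C^*/h).\qedhere
\]
\end{proof}

\subsection{Representing a schedule by a graph}

We now describe schedules without reference to time. A \emph{plan} consists of the following data.
\begin{itemize}
\item Each segment has a \emph{word} of at most $K$ traversals. The word is a concatenation of pairs of the forms ($R_0$ rightwards, $R_0$ leftwards) and ($R_1$ leftwards, $R_1$ rightwards). Each stockpile covering the segment marks exactly one traversal, and different stockpiles mark different traversals.
\item For each grid point and each reclaimer, a bijection \emph{links} its traversals ending there to its traversals starting there. At its home, a \emph{source} is added to the former set and a \emph{sink} to the latter. If the point is interior to a stockpile, the two incident traversals marked by that stockpile must be linked.
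\end{itemize}

The graph of a plan has one source, one sink, and a start and an end vertex for every traversal. A traversal of a segment $e$ gives an arc from its start to its end, of length $|e|$ if it is marked and $|e|/s$ otherwise. All other arcs have length zero. Each link gives an arc from an end vertex (or the source) to a start vertex (or the sink). Consecutive traversals in a word give an arc from the start of the first to the start of the second, and an arc from the end of the first to the end of the second. If the graph is acyclic, the \emph{value} of the plan is the length of a longest source--sink path.

\begin{lem}\label{lem:plan}
A regular relaxed schedule with makespan $C$ and at most $K$ traversals per segment gives an acyclic plan of value at most $C$. An acyclic plan of value $C$ gives a relaxed schedule of makespan $C$.
\end{lem}
\begin{proof}
Given a schedule, consider the midpoint of a segment. The open time intervals in which $R_0$ is to its right, and those in which $R_1$ is to its left, are pairwise disjoint. Listing them in order defines the word. Marks and links are read off the schedule.

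We check that the actual times respect all arcs. This is clear except for consecutive traversals of a word by different reclaimers. These have the same direction, say leftwards, so that $R_0$ comes first and passes the midpoint no later than $R_1$. If $R_1$ started strictly earlier, it would be inside the segment while $R_0$ is at its right end. If $R_1$ ended strictly earlier, it would be at the left end while $R_0$ is inside. Both are impossible. Arcs of length zero form no cycle, since they never lead from a start vertex to an end vertex, and those between vertices of the same kind follow a word. Hence the graph is acyclic and the value is at most $C$.

Conversely, in an acyclic plan the links arrange the traversals of each reclaimer into one walk from home to home. The traversals marked by a stockpile are consecutive in a walk and have a common direction. Schedule every vertex at its longest-path distance from the source. Move linearly during traversals, and wait between them.

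Fix a point $y$ interior to a segment. Consecutive traversals in its word pass $y$ in the order of the word, possibly simultaneously. For the same reclaimer this follows from acyclicity. For different reclaimers it holds because they move in the same direction and both their starts and their ends are ordered. By the form of the word, $H_0(t)>y>H_1(t)$ never holds. Thus $H_0\le H_1$.
\end{proof}

\subsection{The algorithm}

For $t=0,1,\dots,\lceil\log_2(m+1)\rceil$, divide the grid points from left to right into \emph{groups} of $2^t$ points, the last one possibly smaller. We call $t$ the height of these groups. The groups form a binary tree.

A \emph{partial plan} for a group $G$ specifies the links at its points and the words of the segments incident to them. Its graph is defined as above. At most two of these segments have only one endpoint in $G$, and we call them \emph{outer}. The \emph{terminals} are the source, the sink, and the vertices belonging to outer segments. There are at most $\tau=4K+2$ terminals, and only they can be incident to arcs outside the partial plan.

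Let $c(e)$ be the number of stockpiles covering segment $e$. For a group $G$ of height $t$, put
\[
\mu(G)=\sum_{e\text{ incident to }G}\Bigl(\frac1s+c(e)\Bigr)|e|,
\qquad
g(G)=\frac{\mu(G)}{h\tau(t+1)^2}.
\]
The \emph{signature} of an acyclic partial plan records the words of its outer segments. For each ordered pair of terminals it also records whether a path exists and, if so, the number $\lceil d/g(G)\rceil$, where $d$ is the length of a longest such path. Since $d\le K\mu(G)$, a group has at most $(hK(t+2))^{O(K^2)}$ signatures.

\begin{algorithm}[H]
\caption{Merging partial plans}\label{alg}
\begin{enumerate}
\item For each group of height 0, enumerate all acyclic partial plans. Store one for each signature that occurs.
\item For each further group, in order of height, form all unions of stored partial plans of its children that agree on the shared segment. Among the acyclic unions, store one for each signature that occurs.
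\item Return a stored plan of minimum value at the root.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:dp}
If there is an acyclic plan of value $C$, Algorithm~\ref{alg} returns one of value at most $C+4(L/s+W)/h$. It uses $n\,(hK)^{O(K^2)}$ arithmetic operations.
\end{lem}
\begin{proof}
In an acyclic plan, exchange the partial plan of a group $G$ for an acyclic one with the same signature. The result is a plan. A cycle in its graph cannot lie within the new partial plan, so it uses that partial plan only along paths between terminals. These paths have counterparts in the old graph, which would therefore contain a closed walk. Hence the new plan is acyclic. Likewise, a source--sink path contains at most $\tau$ maximal subpaths in the new partial plan. Each exceeds its longest old counterpart by at most $g(G)$. So the value grows by at most $\tau g(G)$.

Starting from the given plan, make such an exchange at every group, in order of height. When a group is reached, its current partial plan is among those considered by the algorithm, so it can be exchanged for a stored one. We end with a plan stored at the root. Each segment is incident to at most two groups of each height, so the total increase is at most
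\[
\sum_{t\ge0}\frac{2(L/s+W)}{h(t+1)^2}\le\frac{4(L/s+W)}{h}.
\]

Store each partial plan by pointers to its children, together with its outer words and the exact longest-path lengths between its terminals. Two children share only terminals. Testing their union for cycles and computing its path lengths therefore takes $K^{O(1)}$ operations. A group of height 0 has $K^{O(K)}$ partial plans, and there are $O(n/2^t)$ groups of height $t$. The total is
\[
n\sum_{t\ge0}2^{-t}(hK(t+2))^{O(K^2)}=n\,(hK)^{O(K^2)}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:scheme}
Consider two reclaimers, given stockpile positions, an arbitrary reclaim order, and any rational travel speed $s\ge1$. For every $\eps\in(0,1]$, a feasible schedule of makespan at most $(1+\eps)C^*$ can be computed with $2^{2^{O(1/\eps^2)}}\cdot n$ arithmetic operations. The algorithm is an efficient polynomial-time approximation scheme.
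\end{thm}
\begin{proof}
Fix a regular relaxed schedule of makespan $C^*$. We compute a candidate for each of two cases and return the better one.

\claim{Case 1. Some segment is not traversed.}
This segment carries no stockpile, and it splits the instance into two single-reclaimer instances. By~\cite[Theorem~1]{AKKS}, such an instance is solved optimally by reclaiming one pad on the way out and the other on the way back. The makespan is $2r/s+(1-1/s)w$, where $r$ is the distance from the home to the farthest stockpile endpoint and $w$ is the total stockpile length. With prefix sums, all splits at empty segments can be evaluated in $O(n)$ operations. The best one is optimal.

\claim{Case 2. Every segment is traversed.}
Then every segment is traversed at least twice, so $L/s\le C^*$ and $L/s+W\le3C^*$. By Lemmas~\ref{lem:few}--\ref{lem:dp}, Algorithm~\ref{alg} returns a plan of value at most $(1+O(1/h))C^*$. Lemmas~\ref{lem:plan} and~\ref{lem:relax}(a) turn it into a feasible schedule in $O(Kn)$ operations. A suitable $h=O(1/\eps)$ gives the stated ratio and operation count.

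\medskip
Every path length is a sum of $O(Kn)$ numbers of the form $|e|$ or $|e|/s$. All numbers used thus have encoding length polynomial in the input size and $1/\eps$.
\end{proof}

\section{Reclaimer Scheduling With Arbitrary Accuracy}\label{sec:hard}

\begin{thm}\label{thm:hard}
Consider the problem of Theorem~\ref{thm:scheme} with an integer travel speed $s$ that is part of the input. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it has no FPTAS, and it cannot be solved exactly in time polynomial in $n$, $L$ and $s$.
\end{thm}

The reduction starts from the following problem.
\begin{description}
\item[\textsc{Unary Bin Packing}.] Given positive integers $a_1,\dots,a_N$, $b$ and $q$ in unary, can items of sizes $a_1,\dots,a_N$ be packed into $q$ bins of capacity $b$?
\end{description}
This problem is W[1]-hard with parameter $q$~\cite{JKMS}. After adding items of size 1, we may assume that $\sum_ja_j=qb$.

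The idea is to make both reclaimers swing back and forth with growing amplitude. The items lie in the center, and $R_0$ has to reclaim exactly one binful on each swing. The stockpile lengths force the assignment to reclaimers, and the limited travel time forces the order of the swings.

\subsection{The construction}

Put $M=100^{2q}$ and $\Lambda=Mqb$. For $i=1,\dots,q$, let $\xi_i=(-1)^{i+1}$ and
\begin{align*}
\alpha_i&=100^{4i-3}\Lambda,&\beta_i&=100^{4i-2}\Lambda,&\gamma_i&=100^{4i-1}\Lambda,\\
\lambda_i&=100^{4i}\Lambda,&\delta_i&=100^{2(q-i)+1},&\eta_i&=100^{2(q-i)},
\end{align*}
except that $\eta_q=0$. Also let $\gamma_0=0$.

We use coordinates in which the center of the yard begins at 0. Item $j$ becomes a stockpile of length $Ma_j$, and these stockpiles fill $[0,\Lambda]$ on $P_1$. They are \emph{intended} for $R_0$.

The other stockpiles form $q$ \emph{blocks}. Blocks $1,3,\dots$ follow the items to the right, and blocks $2,4,\dots$ follow them to the left. The words \emph{inner} and \emph{outer} now refer to the distance from the center. The \emph{host} of a block is the reclaimer whose home is on the same side, and the other reclaimer is its \emph{guest}. Block $i$ consists of six stockpiles:
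\[
\begin{array}{l|cccccc}
 &U_i&A_i&E_i&F_i&B_i&V_i\\\hline
\text{length}&\alpha_i+\gamma_{i-1}+\xi_iMb&\alpha_i+\delta_i&\beta_i-\delta_i&\beta_i+\eta_i&\lambda_i+\eta_i&\lambda_i+\gamma_i\\
\text{intended for}&\text{host}&\text{guest}&\text{guest}&\text{host}&\text{guest}&\text{host}
\end{array}
\]
On $P_1$ place $B_i,V_i,U_i,E_i,F_i$, in this order going outwards and without gaps. Place $A_i$ on $P_2$ opposite $B_i$, with its inner end at distance $\lambda_i/2$ from the inner end of $B_i$. Then $A_i$ is at least $\lambda_i/3$ from both ends of $B_i$, and the whole block lies within $3\lambda_i$ of 0. Finally, delete $B_q$ and $V_q$, leaving their space empty.

Write $y_i$ for the outer end of $E_i$ when speaking of the guest, and for the outer end of $F_i$ when speaking of the host. The \emph{reference route} of a reclaimer leads from its home through $y_1,\dots,y_q$ and back home. The route of $R_1$ visits the inner end of $U_1$ before $y_1$.

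Put the homes at integer points just beyond all stockpiles. Both routes have even length, and moving a home outwards by 1 lengthens its route by 2. We can therefore give the routes a common length $D$. Set
\[
s=10D,\qquad C_0=\frac W2+\frac{D-W/2}{s}.
\]
Translating the homes to $0$ and $L$ gives an instance with $n=N+6q-2$ and $L,s\le2^{O(q)}b$.

\subsection{Correctness of the reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For a set $X$ of stockpiles, let $\Delta(X)$ be the length in $X$ intended for $R_0$ minus the length in $X$ intended for $R_1$. Let $a(X)$ be the sum of the sizes $a_j$ of the items in $X$, and let $u(X)$ be the number of stockpiles $U_i$ in $X$. Arrange the block stockpiles in the \emph{chain}
\[
U_1,A_1,E_1,F_1,B_1,V_1,\ U_2,A_2,\ \dots,\ U_q,A_q,E_q,F_q.
\]
Let $\sigma_\nu$ be the value of $\Delta+Mb\,u$ on the first $\nu$ members of the chain. After $U_i,A_i,E_i,F_i,B_i,V_i$, these values are respectively
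\begin{equation}\label{eq:partial}
-\xi_i\alpha_i,\quad\xi_i\delta_i,\quad\xi_i\beta_i,\quad-\xi_i\eta_i,\quad\xi_i\lambda_i,\quad-\xi_i\gamma_i.
\end{equation}
The last value is $0$. Since the items have total length $Mqb$, the intended load of each reclaimer is $W/2$. We call $|\sigma_\nu|$ the \emph{weight} between members $\nu$ and $\nu+1$.

\claim{Claim 1.} \emph{Suppose $|\Delta(X)|\le\theta\le2\delta_1$. Then $a(X)=b\,u(X)$, and $X$ contains both or neither of any two consecutive chain members with weight greater than $2\theta$.}

Let $\chi_\nu\in\{0,1\}$ indicate whether member $\nu$ lies in $X$. Summation by parts gives
\[
\Delta(X)=\sum_{\nu=1}^{6q-3}(\chi_\nu-\chi_{\nu+1})\sigma_\nu+M\bigl(a(X)-b\,u(X)\bigr).
\]
The last term is zero or has absolute value between $M=100\delta_1$ and $\Lambda=\alpha_1/100$. So any two nonzero terms differ in absolute value by a factor of at least 100. The largest is therefore at most $2|\Delta(X)|$ in absolute value. As $M>2\theta$, the claim follows.

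\claim{Claim 2.} \emph{If a packing exists, there is a schedule of makespan $C_0$.}

Both reclaimers follow their reference routes without waiting. On its way to $y_i$, reclaimer $R_0$ reclaims the items of bin $i$. Going outwards in block $i$, the guest reclaims $A_i,E_i$ and the host reclaims $U_i,F_i$. For $i<q$, going inwards, they reclaim $B_i$ and $V_i$ respectively. Both finish at time $C_0$, and each spends less than $1/10$ on travel. By~\eqref{eq:partial}:
\begin{enumerate}
\item[(i)] the host starts $F_i$ before the guest finishes $A_i$, since $\delta_i>1$;
\item[(ii)] for $i<q$, the guest starts $B_i$ before the host finishes $F_i$, since $\eta_i>1$;
\item[(iii)] for $i<q$, the guest starts $U_{i+1}$ before the host finishes $V_i$, since $\gamma_i-Mb>1$.
\end{enumerate}
For $i<q$, consider the period from the start of $U_i$ (from time 0 if $i=1$) to the start of $U_{i+1}$. By (iii), the host of block $i$ stays at or beyond the outer end of $B_i$. The guest is beyond this point only between finishing $A_i$ and starting $B_i$. During that time the host is reclaiming $F_i$, by (i) and (ii), and the guest goes no farther than the inner end of $F_i$. In the remaining period, (i) gives the same conclusion for block $q$, whose host continues outwards to its home after $F_q$. So the reclaimers never pass.

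\medskip
From now on, suppose that a schedule has makespan at most $C_0+1/s$, which is at most $W/2+1/10$. Loads are integers, so each reclaimer has load exactly $W/2$. Consequently, each spends at most $1/10$ not reclaiming, and each covers a distance of at most $D+1$.

\claim{Claim 3.} \emph{Every stockpile is reclaimed by its intended reclaimer.}

The set $X$ of exceptions has $\Delta(X)=0$. By Claim~1 it is empty or contains all stockpiles. In the second case the guest of block $q$ reclaims $F_q$. Meanwhile the host is at least as far out, where there is no other stockpile. It then spends more than $1/10$ not reclaiming, a contradiction.

\medskip
Let $X_i$ consist of the stockpiles that the guest of block $i$ reclaims before $E_i$, together with those that its host reclaims before $F_i$.

\claim{Claim 4.} \emph{After reversing time if necessary, the following holds for every $i$. The executions of $E_i$ and $F_i$ overlap, the chain members in $X_i$ are exactly $U_1,\dots,A_i$, and $a(X_i)=ib$.}

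We use downward induction on $i$. While the guest reclaims $E_i$, the host is at least as far out. It can then work only on $F_i$ or in the blocks $i+2,i+4,\dots$. If such blocks exist, the induction hypothesis says that it works on them only after finishing $E_{i+1}$. This is later than the start of $F_{i+1}$, and hence later than the end of $E_i$. So the host reclaims $F_i$ during all but at most $1/10$ time units of the execution of $E_i$.

The two executions therefore overlap, and their starting times differ by at most $\delta_i+\eta_i+1/10$. Each starting time is within $1/10$ of the work already done by that reclaimer. Hence $|\Delta(X_i)|\le2\delta_i$. By Claim~1 we have $a(X_i)=b\,u(X_i)$, and $X_i$ contains all or none of each of the two stretches
\begin{equation}\label{eq:stretch}
U_1,\dots,A_i\qquad\text{and, if }i<q,\qquad B_i,V_i,U_{i+1},A_{i+1}.
\end{equation}
Indeed, all weights within these stretches are at least $100\delta_i$. For $i=q$, reverse time if $X_q$ contains none of the first stretch. Then $X_q$ contains all of it, which starts the induction.

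Now let $i<q$. By induction, $X_i\subseteq X_{i+1}$, and each reclaimer visits $y_i,\dots,y_q$ in this order during its executions of the stockpiles $E_j$ and $F_j$. Let $D_i$ be the length of the route from its home through these points and back. If its home is at $v$, its reference route reaches $y_i$ after a distance of at most
\[
|v|+|y_i|+2\sum_{j<i}|y_j|\le|v|+|y_i|+\lambda_i/100.
\]
The direct distance is $|v|+|y_i|$ for the guest of block $i$ and $|v|-|y_i|$ for its host. Thus
\begin{equation}\label{eq:slack}
D-D_i\le\lambda_i/100\ \text{ for the guest},\qquad D-D_i\le7\lambda_i\ \text{ for the host}.
\end{equation}

If $A_{i+1}\in X_i$, the host visits $A_{i+1}$ before $y_i$. This stockpile lies on the opposite side, at distance at least $\lambda_{i+1}/2$ from 0. The host then covers at least $D_i+\lambda_{i+1}$, which exceeds $D+1$ by~\eqref{eq:slack}. So $X_i$ contains none of the second stretch in~\eqref{eq:stretch}. In particular, $B_i\notin X_i$.

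Suppose that also $A_i\notin X_i$. Both $A_i$ and $B_i$ lie in $X_{i+1}$, so the guest reclaims both on its way from $y_i$ to $y_{i+1}$. If it reclaims $B_i$ outwards, it moves away from $y_{i+1}$ by at least $\lambda_i$. If it reclaims $B_i$ inwards, it has to move outwards by at least $\lambda_i/3$ between the two executions, in either order. It therefore covers at least $D_i+2\lambda_i/3$, which again exceeds $D+1$.

Hence $A_i\in X_i$, and $X_i$ contains the whole first stretch. It contains no other chain member, because $X_i\subseteq X_{i+1}$ and $E_i,F_i\notin X_i$. So $u(X_i)=i$ and $a(X_i)=ib$. This proves Claim~4.

\medskip
The items in $X_1,\ X_2\setminus X_1,\ \dots,\ X_q\setminus X_{q-1}$ now form a packing. Together with Claim~2, this shows that $C^*\le C_0$ if a packing exists, and $C^*>C_0+1/s$ otherwise.

An exact algorithm distinguishes these cases, and so does an approximation with $\eps=1/(sC_0)$. We have $L,s\le2^{O(q)}b$ and $1/\eps\le2^{O(q)}b^2$. Either algorithm excluded by the theorem would thus solve \textsc{Unary Bin Packing} in time $2^{O(q)}(N+b)^{O(1)}$, which implies $\mathrm{FPT}=\mathrm{W}[1]$.
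\end{proof}

\section{Final Remarks}\label{sec:final}

For two reclaimers with given stockpile positions and arbitrary reclaim order, every fixed ratio above 1 is achievable with linearly many operations. When the travel speed is part of the input, an FPTAS is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$. Three questions remain.
\begin{enumerate}
\item Can the dependence on $\eps$ in Theorem~\ref{thm:scheme} be made singly exponential? It would suffice to prove Lemma~\ref{lem:few} with $K$ polynomial in $h$.
\item Is the problem strongly NP-hard? Angelelli et al.\ conjecture that it is not. Unless $\mathrm{FPT}=\mathrm{W}[1]$, Theorem~\ref{thm:hard} rules out proving their conjecture by a pseudo-polynomial algorithm. It does not refute the conjecture, because the numbers in our reduction grow exponentially with $q$.
\item Is there an FPTAS for each fixed travel speed? Our reduction needs $s$ to grow with the instance.
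\end{enumerate}

\begin{thebibliography}{9}
\bibitem{AKKS} E.~Angelelli, T.~Kalinowski, R.~Kapoor and M.~W.~P. Savelsbergh. A reclaimer scheduling problem arising in coal stockyard management. \emph{Journal of Scheduling} 19 (2016). arXiv:1402.4178.
\bibitem{A} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{Journal of the ACM} 45 (1998), 753--782.
\bibitem{JKMS} K.~Jansen, S.~Kratsch, D.~Marx and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences} 79 (2013), 39--49.
\bibitem{KKS} T.~Kalinowski, R.~Kapoor and M.~W.~P. Savelsbergh. Scheduling reclaimers serving a stock pad at a coal terminal. \emph{Journal of Scheduling} 20 (2017). doi:10.1007/s10951-016-0495-8.
\bibitem{LRX} A.~Lim, B.~Rodrigues and Z.~Xu. A $m$-parallel crane scheduling problem with a non-crossing constraint. \emph{Naval Research Logistics} 54 (2007), 115--127.
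\bibitem{U} \"O.~\"Unsal. Reclaimer scheduling in dry bulk terminals. \emph{IEEE Access} 8 (2020). doi:10.1109/ACCESS.2020.2997739.
\bibitem{WLS} C.~Wang, X.~Lu and R.~Sitters. Scheduling reclaimer operations in the stockyard to minimize makespan. \emph{Acta Mathematicae Applicatae Sinica} 34 (2018), 597--609.
\end{thebibliography}

\end{document}
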